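# Small Circuits of Polynomial Degree Do Not Correlate with the Permanent Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits store a distribution in the coefficients of a polynomial. Bläser (ICML 2023) showed that some strongly Rayleigh distributions have no small exact representation of this kind, unless the polynomial hierarchy collapses. We ask whether the hardness of counting matchings survives large errors in the coefficients, and we prove that it does. Every family of polynomials of polynomially bounded degree whose coefficient vectors have correlation at least $\exp(-n^{1/2-\varepsilon})$ with the $n\times n$ permanent is #P-hard to evaluate under nonuniform reductions. Coefficients and monomials may be arbitrary. For polynomials that are linear in each row, correlation $e^{-cn}$ already implies NP-hardness under such reductions, for an absolute constant $c>0$. This is optimal up to the value of $c$. Consequently, unless the hierarchy collapses, arithmetic circuits of polynomial description size and formal degree cannot estimate the permanent of a complex Gaussian matrix noticeably better, in mean square, than the constant zero.

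## 1. Introduction

A probabilistic model is useful if it is small and supports efficient inference. Probabilistic generating circuits (PGCs), introduced by Zhang et al. (2021), achieve both for many distributions by computing the generating polynomial with an arithmetic circuit. The limits of this model are therefore questions of algebraic complexity. Bläser (2023) found such a limit: he encoded the counting of perfect matchings into a strongly Rayleigh distribution, which then has no PGCs of polynomial size unless the polynomial hierarchy PH collapses.

Models are fitted to data, however, so their coefficients are never exactly right. Exact hardness can disappear under a small error. This happens for Bläser's hard stable polynomial, which has correlation $1-o(1)$ with a product of $2n$ affine forms (Proposition 2.4).

One should thus ask the question for the source of the hardness itself. The generating polynomial of the perfect matchings of $K_{n,n}$ is the permanent
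$$\operatorname{per}_n(x)=\sum_{\sigma\in S_n}\prod_{i=1}^n x_{i,\sigma(i)}.$$
Is there an easy polynomial whose coefficients resemble those of the permanent? Exact lower bounds do not answer this. The approximating polynomial may have wrong coefficients everywhere, and it may contain monomials that are not matchings at all.

### 1.1. Our work

Let $\operatorname{corr}(f)$ be the modulus of the cosine between the coefficient vectors of $f$ and $\operatorname{per}_n$. Call $f$ *row-multilinear* if it is a linear form in each row of variables. Generating polynomials of $n$ random variables with values in $\{1,\dots,n\}$ have this form. Let $(f_n)$ be a family of complex polynomials of polynomially bounded degree. Under nonuniform reductions, we prove the following.

1. If $\operatorname{corr}(f_n)\ge\exp(-n^{1/2-\varepsilon})$ for all large $n$, then evaluating $f_n$ is #P-hard. For row-multilinear families, $\exp(-n^{1-\varepsilon})$ suffices (Theorem 8.2).
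2. There is a constant $c>0$ such that evaluating a row-multilinear family with $\operatorname{corr}(f_n)\ge e^{-cn}$ for all large $n$ is NP-hard (Theorem 9.2).

The second bound has the right order, since the product of the row sums has correlation at least $e^{-n/2}$. Both theorems use $f_n$ only as a black box. They yield conditional lower bounds for all arithmetic circuits of polynomial description size and formal degree, and in particular for such PGCs (Section 10).

The proofs have two main parts. First, we construct hard matrices whose permanents are insensitive to a few faults. Second, we replace each column of such a matrix by many identical columns and relabel everything at random. The unknown error in the coefficients then acts like weak local faults.

### 1.2. Previous work

Valiant (1979) proved that the permanent is #P-hard. Its value at a nonnegative matrix can be approximated efficiently (Jerrum et al., 2004), whereas for general matrices even its sign is hard (Aaronson, 2011). It is also hard to compute *exactly* on random inputs (Lipton, 1991; Cai et al., 1999).

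The closest question is the Permanent-of-Gaussians Conjecture of Aaronson & Arkhipov (2013). It says that estimating the permanent of most complex Gaussian matrices, up to an inverse polynomial fraction of its typical size, is #P-hard. Bouland et al. (2024) prove hardness when the fraction is $\exp(-O(n^\delta))$, for any $\delta>0$. They assume an anticoncentration conjecture, since proved by Koehler & Leung (2026).

In our results the error may be almost as large as the permanent itself. In exchange, the estimator must be a polynomial in the entries, and the error is measured in mean square. We do not prove the conjecture.

Inner products of coefficient vectors were used by Raz & Yehudayoff (2011) in lower bounds for restricted formulas. Leland & Choi (2025) study the hardness of approximating a given distribution by a tractable model. Our target is one fixed polynomial, and our circuits may cancel freely.

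We borrow several ideas. Secret sharing as a defence against probed wires is due to Ishai et al. (2003). Harley et al. (2025) make postselected quantum computation fault tolerant in order to show hardness for well-conditioned tensor networks, and Section 5 is in the same spirit. Padding with a block of ones and extracting a coefficient appears in Bouland et al. (2024). Random rank-one substitutions underlie the formula of Glynn (2010). The selection of one good block in Section 7 resembles parallel repetition (Raz, 1998).

### 1.3. Organisation of the paper

Section 2 defines correlation, and Section 3 collects what we need from complexity theory. In Sections 4 and 5 we construct hard matrices that tolerate faults. Section 6 turns coefficient errors into faults. In Section 7 we suppress monomials that are not matchings and amplify the correlation. The two hardness theorems are proved in Sections 8 and 9, and the circuit lower bounds follow in Section 10. One counting argument is deferred to Appendix A.

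## 2. Generating circuits and correlation

A PGC for a distribution $\nu$ on subsets of a finite set is an arithmetic circuit computing $\sum_S\nu(S)\prod_{i\in S}x_i$. The *description size* of a circuit is the length of its binary encoding, constants included. The *formal degree* is one at every leaf, including constants. It is the maximum over the children at a sum node and the sum over the children at a product node. An edge label counts as a multiplication.

A family of circuits is *small* if its constants lie in $\mathbb Q[i]$ and its description size and formal degree are polynomial in $n$.

We write a polynomial in an $n\times n$ matrix of variables as $f=\sum_Mf_Mx^M$. The exponent matrix $M$ is viewed as a bipartite multigraph between rows and columns.

**Definition 2.1.** For $f\ne0$ put
$$\|f\|^2=\frac1{n!}\sum_M|f_M|^2,\qquad \mu(f)=\frac1{n!}\sum_{\sigma\in S_n}f_\sigma,\qquad \operatorname{corr}(f)=\frac{|\mu(f)|}{\|f\|}.$$

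Thus $\|\operatorname{per}_n\|=1$, and $\mu(f)$ is the inner product of $f$ with $\operatorname{per}_n$. We call $f$ *matching-supported* if all its monomials are perfect matchings.

**Example 2.2.** The polynomial $\prod_i\sum_jx_{ij}$ is row-multilinear. Its correlation is $\sqrt{n!/n^n}\ge e^{-n/2}$.

**Lemma 2.3.** *If $X$ has independent standard complex Gaussian entries, then*
$$\mathbb E\,|f(X)-\operatorname{per}X|^2\ge(1-\operatorname{corr}(f)^2)\,n!.$$
*For row-multilinear $f$, this holds for any independent entries of mean zero and variance one.*

*Proof.* In both cases the monomials involved are orthogonal and have second moment at least one. So the left side is at least $n!\,\|f-\operatorname{per}_n\|^2$. The squared distance from $\operatorname{per}_n$ to the line through $f$ is $1-\operatorname{corr}(f)^2$. □

The next observation shows that hardness need not be inherited by correlated polynomials. Take the bipartite multigraph on $n+n$ vertices with $d=n+2$ copies of every edge, and let $G=\prod_w(1-\sum_{e\ni w}z_e)$, the product over all vertices. By Lemma 6.5 of Bläser (2023), his #P-hard stable polynomial $DF^{(d)}_{n,n}$ is the multilinear part of $G$.

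**Proposition 2.4.** *The squared cosine between the coefficient vectors of $G$ and its multilinear part is at least $1-1/d$.*

*Proof.* In expanding $G$, each vertex selects one incident edge or nothing. The sum of the squared coefficients counts pairs of selections with the same monomial. If $z_e^2$ divides that monomial, then both ends of $e$ select $e$ in both selections. Changing these two choices, in the same way in both selections, gives $(nd+1)^2$ pairs. For fixed $e$, different original pairs give different results. Hence nonmultilinear monomials account for a fraction of at most $n^2d/(nd+1)^2\le1/d$. □

## 3. Complexity theory basics

We refer to Arora & Barak (2009) for the classes involved and for the Karp–Lipton theorem: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then PH collapses.

**Definition 3.1.** Let $(f_n)$ be a family of nonzero polynomials of polynomially bounded degree. An *evaluation oracle* receives a matrix $A$ over $\mathbb Q[i]$ and a number $s$ in unary, and returns $f_n(A)/\|f_n\|$ up to error $2^{-s}$. The family is *#P-hard* (*NP-hard*) if every problem in #P (NP) can be solved in polynomial time with polynomial advice and any such oracle.

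We say that $h$ is *obtained from* $f$ if it is a linear combination, with weights of modulus $2^{\operatorname{poly}(n)}$, of polynomially many substitution instances of $f$. In these, each variable is replaced by a constant or by a constant multiple of a variable, with constants of modulus at most one. For example, homogeneous components are obtained by interpolation at roots of unity.

*Remark 3.2.* Our reductions evaluate polynomials obtained from $f_n/\|f_n\|$ at matrices with bounded entries, and they need accuracy $2^{-\operatorname{poly}(n)}$. The coefficients of $f_n/\|f_n\|$ are at most $\sqrt{n!}$ in modulus. So all constants, including random points of the unit circle, may be rounded to polynomially many bits. Bounded-error randomness can be replaced by advice in the usual way. We use both facts without further comment.

The *factor graph* of a CNF formula records which variables occur in which clauses, but not their signs. We need the PCP theorem with a fixed factor graph.

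**Theorem 3.3** (Feige & Jozeph, 2012; see also Austrin et al., 2021). *There are constants $\Delta\ge3$ and $0<\gamma<1$ and a polynomial time map from SAT instances to CNF formulas with the following properties.*

1. *Clauses have at most three literals, and each variable occurs in at least one and at most $\Delta$ clauses.*
2. *The factor graph depends only on the length of the input.*
3. *Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, every assignment violates at least a fraction $\gamma$ of the clauses.*

The bound $\Delta$ comes from the expander replacement of Papadimitriou & Yannakakis (1991), which depends only on the factor graph.

## 4. Networks and robust matrices

We write $B-(I,J)$ for the matrix $B$ without the rows $I$ and the columns $J$. For a partial matching $T$, the matrix $B-T$ is $B$ without the rows and columns of $T$, and $B^T$ is the product of the entries in $T$.

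**Definition 4.1.** Let $L\ge1$. A square matrix $B$ is *$(L,Z)$-robust* if its entries have modulus at most $L$, each row and column has at most $L$ nonzero entries, and
$$|\operatorname{per}(B-(I,J))|\le L^{|I|}Z\qquad\text{whenever }|I|=|J|.$$

A *network* $t$ is a graph without isolated nodes, together with a table for each node. The edges are called wires and carry bits. The table $t_c$ maps the bits at node $c$ to a complex number. The value of the network is $\operatorname{val}(t)=\sum_x\prod_ct_c(x)$.

Let $S$ be a set of *faulty* nodes, and call the other nodes *sound*. Let $\partial S$ be the set of wires with exactly one faulty end. For a function $\Theta$ of the bits on $\partial S$, put
$$\operatorname{val}_{S,\Theta}(t)=\sum_x\Theta(x_{\partial S})\prod_{c\notin S}t_c(x),$$
where $x$ ranges over the assignments to the wires with a sound end.

**Definition 4.2.** Let $\lambda\ge1$. A network is *$(\lambda,Z)$-tolerant* if its table entries have modulus at most $\lambda$ and $|\operatorname{val}_{S,\Theta}(t)|\le\lambda^{|S|}Z\max|\Theta|$ for all $S$ and $\Theta$.

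**Lemma 4.3.** *Let $\Phi\ne0$ be a rational multilinear form of degree $a\ge1$ in variables $\xi_i$. There is a rational matrix, with one row for each variable and some private rows, that has $a$ more columns than private rows and satisfies the following. For every set $U$ of $a$ variables, the rows $U$ and the private rows form a matrix whose permanent is the coefficient of $\xi^U$ in $\Phi$.*

*Proof.* We compute modulo all $\xi_i^2$. The coefficient of $\xi^U$ in $\log(1+\sum_iw_i\xi_i)$ is $(-1)^{|U|-1}(|U|-1)!\,w^U$. Let $\epsilon$ range over the vectors in $\{\pm1\}^a$ with product one. Then $\sum_\epsilon\epsilon^U=0$ for nonempty proper $U$, and therefore
$$\prod_\epsilon\Big(1+\sum_{i=1}^a\epsilon_iw_i\xi_i\Big)=1+(-2)^{a-1}(a-1)!\prod_{i=1}^aw_i\xi_i.$$
Multiplying one such product for each monomial of $\Phi$, we get a product of $s\ge a$ affine forms with constant term one whose part of degree $a$ is $\Phi$.

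Take their linear parts as columns. The coefficient of $\xi^U$ is the total weight of the matchings of the rows $U$ into these columns. Add $s-a$ private rows of ones, and divide one column by $(s-a)!$. □

**Lemma 4.4.** *For every $\Delta$ there is a constant $C_0$ as follows. From a network $t$ of maximum degree at most $\Delta$, one can construct in polynomial time a square matrix $B(t)$, of size at most $C_0$ times the number of nodes, such that:*

1. *$\operatorname{per}B(t)=\operatorname{val}(t)$.*
2. *Each node $c$ has one row that consists of the entries of $t_c$ and zeros. All other entries are rational and depend only on the graph.*
3. *If $t$ is $(\lambda,Z)$-tolerant, then $B(t)$ is $(C_0\lambda^6,Z)$-robust.*

*Proof.* Orient the wires. Each wire $e$ gets two rows $e_0,e_1$, called rails. For an assignment $a$ to the wires at $c$, let $\rho(a)$ contain $e_{a_e}$ if $c$ is the tail of $e$, and $e_{1-a_e}$ if $c$ is the head.

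The gadget of $c$ has a selector row and, for each $a$, a row $y_a$ and a column. This column has the entry $t_c(a)$ in the selector row and $1$ in row $y_a$. To this we attach the matrix of Lemma 4.3 for $\sum_ay_a\prod_{\xi\in\rho(a)}\xi$.

If the selector row takes the column of $a$, then $y_a$ is the only $y$-row left for the attached matrix. So the gadget covers the rails $\rho(a)$ with total weight $t_c(a)$, and every other set of rails with total weight zero. Both rails of a wire are covered exactly when its two ends agree on its bit. The whole matrix is square, since the gadget of $c$ has $\deg c$ more columns than non-rail rows. This proves 1 and 2.

Now delete $s$ rows and $s$ columns, and call a node faulty if its gadget, including its rails, is affected. There are at most $3s$ faulty nodes. The sound gadgets behave as before. The total weight $\Theta$ of the completions inside the faulty gadgets depends only on the bits on $\partial S$. Gadgets have constant size, so $|\Theta|\le(C\lambda)^{|S|}$ for a constant $C$. Hence the permanent of the minor is at most $(C\lambda^2)^{3s}Z$ in modulus. □

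## 5. The sign of a robust permanent is #P-hard

**Theorem 5.1.** *There is a constant $L$ such that the following problem is #P-hard under Turing reductions. Given a rational $(L,|\operatorname{per}B|)$-robust matrix $B$ whose permanent is a nonzero integer, compute the sign of $\operatorname{per}B$.*

*Proof.* **Cubic polynomials.** For a polynomial $p$ over $\mathbb F_2$, let $\operatorname{bias}(p)=\mathbb E_x(-1)^{p(x)}$. We first recall why its sign is hard (cf. Ehrenfeucht & Karpinski, 1990).

Given a formula with $s$ satisfying assignments and a threshold $\tau$, it is easy to build a NAND circuit whose numbers of accepted and rejected inputs differ by $2(2s-2\tau-1)$. Introduce variables $y_g,z_g$ for each gate $g$ with inputs $g',g''$, and put
$$p=y_{\rm out}+\sum_gz_g(y_g+1+y_{g'}y_{g''}).$$
Summing over $z$ enforces all gates. So $\operatorname{bias}(p)$ is nonzero, and its sign tells whether $s>\tau$. Binary search then finds $s$. We may assume that $p$ is multilinear and has $v$ variables, all of which occur. Then $|\operatorname{bias}(p)|\ge2^{-v}$.

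**The network.** Replace each variable by a sum of $3v$ new variables, its *shares*, and expand. Call the result $\hat p$. For each monomial of $\hat p$ we take a *phase node*, whose table is $-1$ raised to the product of its at most three bits.

For a share that occurs in $r$ monomials, we take $r$ paths with $r$ nodes each. Let $(i,j)$ be node $j$ of path $i$. Join $(i,j)$ to $(j,i)$ for $i\ne j$, and join $(i,i)$ to the phase node of the $i$th occurrence. These *copy nodes* have table value one if all their bits agree, and zero otherwise. The network has degree at most three, and its value is the nonzero integer $2^{3v^2}\operatorname{bias}(p)$.

**Faults.** Let $S$ consist of $s$ nodes. A path is *broken* if it contains a faulty node. A phase node is *tainted* if it is faulty or attached to a broken path. A share is *exposed* if it occurs in a tainted phase node. Each faulty node taints one phase node, so at most $3s$ shares are exposed.

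Any two unbroken paths of a share are joined by a wire. So in every nonzero term of $\operatorname{val}_{S,\Theta}$ they carry a common bit, which we call the value of the share. If all its paths are broken, we give the share the value $0$; such a share is exposed.

The vector $y$ of these values and the at most $3s$ bits on $\partial S$ determine the term. Indeed, every component of sound copy nodes either contains an unbroken path or is adjacent to a faulty node. Untainted phase nodes read the bits of $y$. Tainted phase nodes and the wires in $\partial S$ involve only exposed shares. Therefore
$$\operatorname{val}_{S,\Theta}=\sum_y(-1)^{\hat p(y)}\psi(y),\qquad|\psi|\le8^s\max|\Theta|,$$
where $\psi$ depends only on the exposed shares.

If $s<v$, every variable has an unexposed share. For uniform $y$, the exposed shares are then independent of $\hat p(y)$, and the sum equals $\operatorname{val}(t)\,\mathbb E\psi$. If $s\ge v$, the sum has modulus at most
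$$2^{3v^2}\max|\psi|\le2^s|\operatorname{val}(t)|\max|\psi|.$$
So the network is $(16,|\operatorname{val}(t)|)$-tolerant, and Lemma 4.4 applies. □

## 6. Clouds

**Definition 6.1.** Let $B$ be a $k\times k$ matrix and $b\ge2$. The matrix $A(B,b,\ell)$ of size $kb+\ell$ has the following parts.

- There are $k$ *logical rows* $u_1,\dots,u_k$.
- For each $j\le k$ there is a *cloud* with $b$ columns $V_j$ and $b-1$ *helper rows*. Its helper rows have ones in $V_j$, and $u_i$ has the entry $B_{ij}$ in every column of $V_j$.
- There is a separate $\ell\times\ell$ block of ones, the *reservoir*.

All other entries are zero.

The helper rows leave exactly one column of each cloud free. Hence
$$\operatorname{per}A(B,b,\ell)=b!^k\,\ell!\,\operatorname{per}B.\tag{1}$$

We write $g[A]$ for the random variable $g(PAQ)$, where $P,Q$ are independent uniform permutation matrices. We put $\operatorname{rms}(Y)=(\mathbb E|Y|^2)^{1/2}$ and $\eta=2/\sqrt b$.

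**Lemma 6.2.** *Let $H\le S_{2b}$ be the stabilizer of a set of size $b$. Let $\pi$ be a distribution on $S_{2b}$ that is invariant under left multiplication by $H$. If $\varphi:S_{2b}\to\mathbb C$ has mean zero, then for independent uniform $\alpha,\beta\in S_{2b}$,*
$$\mathbb E_{\alpha,\beta}\,\big|\mathbb E_{\sigma\sim\pi}\varphi(\alpha\sigma\beta)\big|^2\le\mathbb E|\varphi|^2/b.$$

*Proof.* Let $T_\alpha$ be the orthogonal projection that averages over left multiplication by $\alpha H\alpha^{-1}$. By invariance, we may replace $\varphi$ by $T_\alpha\varphi$ on the left side. By Jensen's inequality and the uniformity of $\beta$, the left side is then at most $\langle\varphi,\mathbb E_\alpha T_\alpha\varphi\rangle$.

By Schur's lemma, $\mathbb E_\alpha T_\alpha$ acts on an irreducible representation $V$ as the scalar $\dim V^H/\dim V$. By Young's rule (Sagan, 2001), $\dim V^H$ is one for the shapes $(2b-j,j)$ with $0\le j\le b$, and zero otherwise. For $j\ge1$ this shape contains $(2b-j,1)$, so $\dim V\ge2b-j\ge b$. □

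**Lemma 6.3.** *Let $A$ be the direct sum of $A(B,b,\ell)$, where $\ell\ge kb$, and some square blocks of ones of sizes $s_1,s_2,\dots$ Put $W=b!^k\ell!\prod_is_i!$. For every matching-supported $g$,*
$$\operatorname{rms}(g[A])\le W\|g\|\sum_T\eta^{|T|}\,|B^T|\,|\operatorname{per}(B-T)|,$$
*where $T$ ranges over the partial matchings of $B$.*

*Proof.* Let $\varphi$ be the coefficient function of $g$ after the random relabelling. It is defined on all perfect matchings between the rows and columns of $A$, including those that use zero entries.

For a partial matching $M$ of $B$, let $\Omega(M)$ be the set of perfect matchings of the following kind:

- Helper rows go to their own cloud, and $u_i$ goes to $V_j$ for $(i,j)\in M$.
- The other logical rows go to reservoir columns, and the free columns of the other clouds receive reservoir rows.
- The rest of the reservoir is matched internally, and so is each extra block.

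Let $\bar\varphi(M)$ be the average of $\varphi$ over $\Omega(M)$, and put $\delta_T=\sum_{M\subseteq T}(-1)^{|T|-|M|}\bar\varphi(M)$. For perfect $M$ we have $|\Omega(M)|=W$. By Möbius inversion,
$$g[A]=W\sum_{M\text{ perfect}}\bar\varphi(M)B^M=W\sum_T\delta_T\,B^T\operatorname{per}(B-T).$$
It suffices to show that $\operatorname{rms}(\delta_T)\le\eta^{|T|}\|g\|$.

For each $e=(i,j)\in T$, form a $2b\times2b$ block from $u_i$, cloud $j$, and $b$ rows and $b$ columns of the reservoir. Since $\ell\ge kb$, these blocks can be chosen disjoint. Enough of the reservoir remains to fix a perfect matching $\tau$ of their complement that follows the rules for $\Omega(\emptyset)$.

Let $\pi_{e,1}$ be uniform on the matchings of the block that send $u_i$ and the helper rows to $V_j$. Let $\pi_{e,0}$ be uniform on those that send the helper rows to $V_j$ and $u_i$ to a reservoir column. Both are invariant under the column permutations that preserve $V_j$.

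Let $\Gamma$ be the group that permutes rows and columns within each cloud, within the reservoir, and within each extra block. It is transitive on every $\Omega(M)$. Hence $\delta_T$ is the average, over all $\Gamma$-translates, of the integral of $\varphi$ against the signed measure
$$\tau\otimes\bigotimes_{e\in T}(\pi_{e,1}-\pi_{e,0}).$$
The random labelling is $\Gamma$-invariant. By the triangle inequality, it is enough to bound the rms of this one integral.

The labelling is also invariant under independent permutations of the rows and columns of each block. The measure $\pi_{e,1}-\pi_{e,0}$ annihilates constants. So by Lemma 6.2, integrating over one randomly permuted block gives a mean square of at most $4/b=\eta^2$ times the mean of $|\varphi|^2$ over that block.

Treating the blocks one after another, we get $\eta^{2|T|}$ times the mean of $|\varphi|^2$ over the extensions of $\tau$ inside the blocks. The expectation of this mean is $\|g\|^2$. □

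To handle monomials that are not matchings, we need the same estimate for minors.

**Lemma 6.4.** *Let $B$ be an $(L,Z)$-robust $k\times k$ matrix, and put $C=L(1+bL)^L$. Let $A'$ be a square submatrix of $A(B,b,\ell)$ that retains $\ell'$ reservoir rows. If $\ell'\ge kb$, let $d$ be the number of clouds that have lost a helper row or a column. Otherwise let $d=k$. For every matching-supported $g$,*
$$\operatorname{rms}(g[A'])\le C^d\,e^{\eta L^3k}\,b!^k\,\ell'!\,Z\,\|g\|.$$

*Proof.* Call the $d$ clouds in question damaged. Group the perfect matchings of $A'$ by their set $\Pi$ of edges from logical rows into damaged clouds. At most $L$ logical rows are adjacent to a cloud, so $\sum_\Pi|A'^{\,\Pi}|\le(1+bL)^{Ld}$.

The matchings with a given $\Pi$ contribute $A'^{\,\Pi}g[A_\Pi]$. Here $A_\Pi$ is the direct sum of a $1\times1$ block of ones for each edge of $\Pi$, the remaining blocks of ones in the damaged clouds, and $A(B',b,\ell')$. The matrix $B'$ is a minor of $B$ with $d$ columns removed. If one of these parts, or the remaining reservoir, is not square, the contribution is zero.

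Lemma 6.3 applies to $A_\Pi$ with $W\le b!^k\ell'!$. Since $B$ has at most $Lk$ nonzero entries, the sum over $T$ is at most $L^dZ(1+\eta L^2)^{Lk}$. □

## 7. Defects and amplification

An edge of a multigraph is *isolated* if both its ends have degree one. The *defect* $D(M)$ is the number of edges that are not isolated, counted with multiplicity.

**Example 7.1.** Perfect matchings have defect zero. The monomial $x_{11}^2x_{33}$ has defect two.

For a polynomial $g$ in $r$ matrices $X_1,\dots,X_r$ of size $m\times m$ and $\theta\ge1$, put
$$\|g\|_\theta^2=\frac1{m!^r}\sum_M\theta^{D(M)}|g_M|^2.$$
We omit the index if $\theta=1$. We let $\mu(g)$ be the corresponding unweighted inner product with $\operatorname{per}(X_1)\cdots\operatorname{per}(X_r)$.

Let $f$ be homogeneous of degree $n$ in $n\times n$ variables. Let $p=rm\le n$ and $\ell=n-p$. Choose uniform permutation matrices $P,Q$ and vectors $y,z\in\mathbb C^\ell$ with entries uniform on the unit circle, all independently. Define
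$$Rf=\frac1{\ell!\prod_iy_iz_i}\,[s^p]\,f\big(P(sX_1\oplus\dots\oplus sX_r\oplus yz^{\mathsf T})Q\big),$$
where $[s^p]$ extracts a coefficient. The polynomial $Rf$ is obtained from $f$.

**Lemma 7.2.** *We have $R\operatorname{per}_n=\prod_i\operatorname{per}(X_i)$ and $\mathbb E\,\mu(Rf)=\mu(f)$. Moreover:*

1. *If $n\ge200\,\theta p^2$, then $\mathbb E\|Rf\|_\theta^2\le2\|f\|^2$.*
2. *If $f$ is row-multilinear, then so is $Rf$, and $\mathbb E\|Rf\|^2\le\|f\|^2$.*

The proof is in Appendix A. We next show that one of the $r$ blocks can be made to correlate strongly with the permanent.

**Lemma 7.3.** *Let $f$ be homogeneous of degree $n$ with $\mu(f)=1$ and $\|f\|^2\le K$. Let $m\ge2$ and $r=\lceil10^4\ln(2K)\rceil$. Assume that $n\ge200m(rm)^2$, or that $f$ is row-multilinear and $n\ge rm$. Then a polynomial $h$ in $m\times m$ variables with $\|h-\operatorname{per}_m\|\le1/20$ is obtained from $f$.*

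*Proof.* Consider the following random functional $\Lambda$ on polynomials $h$ of degree at most $rm$ in one block.

- With probability $1/2$, it returns $h(Y)/\sqrt{m!}$ for a random $m\times m$ matrix $Y$.
- Otherwise, it returns $h(yz^{\mathsf T})/m!$ for random vectors $y,z$.

All entries of $Y,y,z$ are independent and uniform on the unit circle. Then $\mathbb E|\Lambda h|^2=\langle h,Oh\rangle$ with $O=(\mathrm{Id}+O')/2$, where $O'$ is as follows. Let $N(\alpha,\beta)$ be the number of monomials with row degrees $\alpha$ and column degrees $\beta$. On their span, $O'$ is $N(\alpha,\beta)/m!$ times the orthogonal projection onto their sum.

In degree $j$ we have $N(\alpha,\beta)\le j!/\max(\alpha!,\beta!)$, where $\alpha!=\prod_i\alpha_i!$. For $j\le m$ this is at most $m!/2$, except for the perfect matchings. For $j>m$ it is at most $m!\,m^{j-m}$, by the recursion for multinomial coefficients.

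So $O$ has an orthonormal basis of homogeneous eigenvectors $e$, with eigenvalues $o(e)\ge1/2$, that contains $\operatorname{per}_m$ with eigenvalue one and satisfies
$$\tfrac43\,o(e)\le m^{\max(\deg e-m,\,0)}\qquad(e\ne\operatorname{per}_m).\tag{2}$$

Let $g=Rf$. For a tuple $\mathbf e=(e_1,\dots,e_r)$ of basis vectors, put
$$w(\mathbf e)=\mathbb E|\langle g,e_1\otimes\dots\otimes e_r\rangle|^2\prod_io(e_i).$$
Let $\kappa(\mathbf e)$ count the entries different from $\operatorname{per}_m$. The total weight $w_0=\sum_{\mathbf e}w(\mathbf e)$ is at least $\mathbb E|\mu(g)|^2\ge1$.

If a monomial has degree $j_i$ in block $i$, then its defect is at least $\sum_i\max(j_i-m,0)$. In the row-multilinear case all $j_i$ equal $m$. So (2) and Lemma 7.2, with $\theta=m$ in the first case, give
$$\sum_{\mathbf e}w(\mathbf e)(4/3)^{\kappa(\mathbf e)}\le2K.$$
By Jensen's inequality, the mean of $\kappa$ under $w/w_0$ is at most $4\ln(2K)$. Hence there is an index $i$ for which the tuples with $e_i\ne\operatorname{per}_m$ have weight at most $w_0/2500$.

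Apply independent copies of $\Lambda$ to all blocks of $g$ except block $i$. The result is a polynomial $h_0$ obtained from $f$. Put $h_1=h_0-\mu(h_0)\operatorname{per}_m$. Since all eigenvalues are at least $1/2$,
$$\mathbb E|\mu(h_0)|^2\ge(1-\tfrac1{2500})w_0,\qquad\mathbb E\|h_1\|^2\le\tfrac2{2500}w_0.$$
Thus some outcome has $|\mu(h_0)|^2-400\|h_1\|^2\ge1/2$. Take $h=h_0/\mu(h_0)$. □

## 8. Correlation with the permanent implies #P-hardness

Fix the constant $L$ of Theorem 5.1, and let $B$ be a $k\times k$ instance of that problem. Put $b=\lceil16L^6k^2\rceil$ and $A=A(B,b,kb+k)$, and let $a$ be the size of $A$. With $C$ as in Lemma 6.4, put $\theta=(2a^5LC^2)^2$. All these numbers are polynomial in $k$.

**Lemma 8.1.** *Every homogeneous polynomial $E$ of degree $a$ in $a\times a$ variables satisfies*
$$\operatorname{rms}(E[A])\le4\,\|E\|_\theta\,|\operatorname{per}A|.$$

*Proof.* In a monomial of defect $D$, the isolated edges form a perfect matching outside some set $I$ of $D$ rows and some set $J$ of $D$ columns. The other edges form a multigraph $F$ with $D$ edges on $I\times J$. Thus
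$$E=\sum_{I,J,F}x^Fg_{I,J,F},$$
where $g_{I,J,F}$ is matching-supported on the complement of $(I,J)$. There are at most $a^{4D}$ triples of defect $D$, and each satisfies $\|g_{I,J,F}\|^2\le(a/\theta)^D\|E\|_\theta^2$.

Fix a triple, and condition on the rows and columns of $A$ that are mapped to $I$ and $J$. The factor $x^F$ has modulus at most $L^D$. Lemma 6.4 applies to the remaining matrix with $d\le2D$, since $\ell'<kb$ implies $D>k$. Moreover $e^{\eta L^3k}\le2$. By (1) and the triangle inequality,
$$\operatorname{rms}(E[A])\le2\|E\|_\theta|\operatorname{per}A|\sum_{D\ge0}\big(a^5LC^2/\sqrt\theta\big)^D.$$
The last sum equals two. □

**Theorem 8.2.** *Let $0<\varepsilon<1/2$, and let $(f_n)$ have polynomially bounded degree. Suppose that one of the following holds for all large $n$:*

1. *$\operatorname{corr}(f_n)\ge\exp(-n^{1/2-\varepsilon})$;*
2. *$f_n$ is row-multilinear and $\operatorname{corr}(f_n)\ge\exp(-n^{1-\varepsilon})$.*

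*Then $(f_n)$ is #P-hard in the sense of Definition 3.1.*

*Proof.* We solve the problem of Theorem 5.1. Choose a large $m$, polynomial in the input length, such that $m\ge200\,\theta a^2$ for all inputs of that length. Let $n=m^{\lceil2/\varepsilon\rceil}$.

Take the homogeneous component of degree $n$ of $f_n$, and scale it to have $\mu=1$. Its squared norm is at most $K=\operatorname{corr}(f_n)^{-2}$. The number $r$ in Lemma 7.3 is $O(n^{1/2-\varepsilon})$ in case 1 and $O(n^{1-\varepsilon})$ in case 2. Since $m\le n^{\varepsilon/2}$, the hypothesis of that lemma holds for large $m$.

We get $h$ with $\|h-\operatorname{per}_m\|\le1/20$, and the advice describes how $h$ is obtained from $f_n$. Passing to a homogeneous component, we may assume that $h$ is homogeneous of degree $m$.

Now apply $R$ to $h$, with a single block of size $a$. By Lemma 7.2, $Rh=\operatorname{per}_a+E$ with $\mathbb E\|E\|_\theta^2\le2/400$. Lemma 8.1 gives
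$$\mathbb E\,\big|(Rh)[A]-\operatorname{per}A\big|^2\le0.08\,|\operatorname{per}A|^2.$$
So with probability at least $0.8$, the error is at most $\frac23|\operatorname{per}A|$. By (1), $\operatorname{per}A$ is a nonzero integer with the sign of $\operatorname{per}B$. We read off this sign from the real part of $(Rh)[A]$. □

## 9. Exponentially small correlation

For correlation $e^{-cn}$, the amplification of Section 7 leaves only blocks of constant size. Instead, we use clouds of constant size and an instance of size $\Omega(n)$. The PCP theorem supplies a gap that outweighs all exponential losses.

Let $f$ be row-multilinear in $n\times n$ variables, where $n=kb+\ell$. Choose $\omega=(P,Q,z)$ at random, with $P,Q$ uniform permutation matrices and $z_1,\dots,z_n$ uniform on the unit circle, all independent. For a $k\times k$ matrix $B$, put
$$F_\omega(B)=\frac{f\big(P\,A(B,b,\ell)\,Q\operatorname{diag}(z)\big)}{b!^k\,\ell!\,\prod_jz_j}.$$
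This is a linear form in each row of $B$.

**Lemma 9.1.** *We have $\mathbb E_\omega F_\omega(B)=\mu(f)\operatorname{per}B$. For all $L$ and $b$ there is an integer $C_2$ such that, if $n\ge C_2k$ and $B$ is $(L,Z)$-robust, then*
$$\operatorname{rms}(F_\omega(B))\le e^{\eta L^3k}\,Z\,\|f\|.$$

*Proof.* Write $f=\sum_\beta f_\beta$ according to the vector $\beta$ of column degrees. Put $A=A(B,b,\ell)$ and $W=b!^k\ell!$. Averaging over $z$ keeps only $\beta=(1,\dots,1)$, and the first claim follows from (1). By orthogonality,
$$W^2\,\mathbb E|F_\omega(B)|^2=\sum_\beta\mathbb E|f_\beta[A]|^2.$$

Fix $\beta$. Call column $j$ *irregular* if $\beta_j\ne1$, and let $D$ be the number of irregular columns. Their degrees sum to $D$, so $\beta!\ge2^{D/2}$. Write $f_\beta=\sum_Ux^Ug_U$, where $U$ is the set of edges into irregular columns and $g_U$ is matching-supported on the rest. There are $n!/((n-D)!\,\beta!)$ possible sets $U$. Hence the average of $\|g_U\|^2$ is $\beta!\,\|f_\beta\|^2$.

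Condition on the positions of the irregular columns in $A$, and let $s$ of them lie in clouds. Let $\beta_R$ be the list of degrees of those in the reservoir, and let $D_R\le D$ be its sum. We sum over the choices $U'$ of the edges into the irregular columns, now in the coordinates of $A$.

- In the reservoir there are $\ell!/(\ell'!\,\beta_R!)$ choices, where $\ell'=\ell-D_R$.
- For an irregular column in a cloud, the choices have total absolute weight at most $2^b(1+L)^L$. There is no choice of nonzero weight if its degree exceeds $b+L$. So we may assume $1/\beta_R!\le\lceil b+L\rceil!^{\,s}/\beta!$.

For fixed $U'$, the random row labelling makes the corresponding $U$ uniform. Given the labels of the rows in $U'$, the remaining matrix is labelled uniformly. Only clouds with an irregular column lose a helper row or a column.

We apply Lemma 6.4 to each $U'$ and add up. The conditional rms of $f_\beta[A]$ is at most
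$$C_1^s\,C^{k\chi}\,e^{\eta L^3k}\,WZ\,\|f_\beta\|/\sqrt{\beta!}.$$
Here $C_1$ depends only on $L$ and $b$. The number $\chi$ is one if $D>n-2kb$, which holds whenever $\ell'<kb$, and zero otherwise.

For large $C_2$ we have $C^{2k\chi}\le2^{D/4}$. Any $j$ given columns all lie in clouds with probability at most $(kb/n)^j$. So, again for large $C_2$,
$$\mathbb E\,C_1^{2s}\le(1+C_1^2kb/n)^D\le2^{D/4}.$$
The factor $1/\beta!\le2^{-D/2}$ cancels both terms. Summing over $\beta$ completes the proof. □

**Theorem 9.2.** *There is a constant $c>0$ such that every row-multilinear family with $\operatorname{corr}(f_n)\ge e^{-cn}$ for all large $n$ is NP-hard in the sense of Definition 3.1.*

*Proof.* Fix an input length and the factor graph from Theorem 3.3, with $v$ variables and $q$ clauses. Then $v\le3q$ and $q\le\Delta v$. By taking disjoint copies, we may assume that $v$ is large. For a formula $\Psi$ with this graph, let $\operatorname{opt}(\Psi)$ be the largest number of simultaneously satisfiable clauses. Put $\lambda=\lceil2^{34/\gamma}\rceil$ and $\delta=\gamma/(6\Delta)$.

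**Two kinds of networks.** We view the factor graph as a network in which variable nodes enforce equality of their wires. We consider two kinds of clause tables.

For an assignment $x$, let $t^x$ be the network in which each clause table is the indicator of the bits that $x$ gives to the clause. Its value is one. Under faults, only the at most $3|S|$ wires at faulty clauses are free. So $t^x$ is $(8,1)$-tolerant.

For a formula $\Psi$, let $t^\Psi$ be a random network. The entry $t_e(a)$ has modulus $\lambda$ if $a$ satisfies clause $e$, and modulus one otherwise. The phases are independent and uniform.

Under faults, a nonzero term is determined by the sound variables and at most $\Delta|S|$ bits on $\partial S$. At most $\Delta|S|$ clauses touch a faulty variable, and the other sound clauses contribute at most $\lambda^{\operatorname{opt}(\Psi)}$. So $t^\Psi$ is always $((2\lambda)^\Delta,Z_\Psi)$-tolerant, where $Z_\Psi=2^v\lambda^{\operatorname{opt}(\Psi)}$.

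**Constants.** By Lemma 4.4, the matrices $B(t^x)$ and $B(t^\Psi)$ have a common size $k=O(v)$. They are $(L,1)$-robust and $(L,Z_\Psi)$-robust, respectively, for one constant $L$.

Choose a constant $b$ with $\eta L^3k\le\delta^2v/10$. Let $n=C_2k$ as in Lemma 9.1. Finally, choose the constant $c$ with $cn\le\delta^2v/10$. Scale $f=f_n$ so that $\mu(f)=1$. Then the factor $e^{\eta L^3k}\|f\|$ in Lemma 9.1 is at most $K:=e^{\delta^2v/5}$. Note that $K^2\le2^q$.

**The advice.** Since $F_\omega$ is linear in each row, it is linear in each clause table:
$$F_\omega(B(t))=\sum_yw(y)\prod_et_e(y_e).$$
Here $y$ gives every clause its own local assignment, so there are at most $8^q$ terms. An assignment $x$ induces one such $y$, and we write $w(x)=F_\omega(B(t^x))$ for its coefficient. Let $\operatorname{sat}_\Psi(y)$ count the clauses of $\Psi$ satisfied by their local assignments. Define
$$U=\mathbb E_x\,w(x),\qquad V=\mathbb E_x|w(x)|^2+\mathbb E_\Psi\,Z_\Psi^{-2}\sum_y|w(y)|^2\lambda^{2\operatorname{sat}_\Psi(y)},$$
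where $x$ is uniform and $\Psi$ is uniform among the at most $8^q$ sign patterns. The sum over $y$ is the mean square of $F_\omega(B(t^\Psi))$ over the phases of $t^\Psi$. So Lemma 9.1 gives $\mathbb E_\omega U=1$ and $\mathbb E_\omega V\le2K^2$.

We fix an $\omega$ with $\operatorname{Re}U-V/(4K^2)\ge1/2$ and use it as advice. Since $|U|\le\sqrt V$, we have $V\le16K^4$ and $|U|\ge1/2$. This has two consequences.

First, $H(\Psi):=\max_y|w(y)|\lambda^{\operatorname{sat}_\Psi(y)}$ satisfies
$$H(\Psi)\le8^{q/2}\cdot4K^2Z_\Psi\le2^{8q}\lambda^{\operatorname{opt}(\Psi)}\qquad\text{for every }\Psi.\tag{3}$$

Second, by Cauchy–Schwarz, the set $X=\{x:|w(x)|\ge1/4\}$ has density at least $1/(256K^4)>2e^{-\delta^2v}$. By the bounded differences inequality (McDiarmid, 1989), two subsets of $\{0,1\}^v$ at Hamming distance $d$ have densities with product at most $e^{-d^2/v}$. So at least half of all assignments lie within distance $\delta v$ of $X$.

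**The algorithm.** Given a formula, negate each variable independently with probability $1/2$. Call the result $\Psi$; it has the same factor graph and the same optimum. Draw $t^\Psi$ and compute $Y=|F_\omega(B(t^\Psi))|$. We always have $Y\le8^qH(\Psi)$.

Suppose that $\operatorname{opt}(\Psi)\le(1-\gamma)q$. Then (3) gives
$$Y\le2^{11q}\lambda^{(1-\gamma)q}.$$

Suppose instead that the formula is satisfiable. The negations turn a fixed satisfying assignment into a uniform one. With probability at least $1/2$, some $x\in X$ therefore violates at most $\Delta\delta v\le\gamma q/2$ clauses of $\Psi$. In that case $H(\Psi)\ge\lambda^{(1-\gamma/2)q}/4$.

For $z$ uniform on the unit circle, Jensen's formula says that $\mathbb E\log|a_0+a_1z|=\log\max(|a_0|,|a_1|)$. Applying it to one phase after another gives $\mathbb E\log Y\ge\log H(\Psi)$. By Markov's inequality for the nonnegative variable $\log(8^qH(\Psi)/Y)$, we have $Y\ge8^{-q}H(\Psi)$ with probability at least $1/2$. Altogether,
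$$Y\ge2^{-5q}\lambda^{(1-\gamma/2)q}$$
with probability at least $1/4$.

Since $\lambda^{\gamma/2}\ge2^{17}$, the two bounds on $Y$ differ by a factor of at least $2^q$. Repeating the experiment decides satisfiability. □

## 10. Circuit lower bounds

We can now state the consequences for circuits. Recall that small circuits have polynomial description size and polynomial formal degree. They need not be monotone, multilinear or homogeneous.

**Theorem 10.1.** *Assume that PH does not collapse. Let $(f_n)$ be nonzero polynomials computed by small circuits, and let $0<\varepsilon<1/2$. Then*
$$\operatorname{corr}(f_n)<\exp(-n^{1/2-\varepsilon})$$
*for infinitely many $n$. If the $f_n$ are row-multilinear, then $\operatorname{corr}(f_n)<e^{-cn}$ for infinitely many $n$, where $c$ is the constant of Theorem 9.2.*

*Proof.* In a small circuit, all coefficients and all intermediate values have polynomially many bits. So the circuit can be evaluated exactly in polynomial time, and $2^{-\operatorname{poly}(n)}\le\|f_n\|\le2^{\operatorname{poly}(n)}$.

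The circuit and an approximation of $\|f_n\|$ can be given as advice. This implements the evaluation oracle to the polynomial precision that our reductions need. If a claim failed, Theorem 8.2 or Theorem 9.2 would give $\mathsf{NP}\subseteq\mathsf{P/poly}$. By the Karp–Lipton theorem, PH would collapse. □

**Corollary 10.2.** *Assume that PH does not collapse, let $(f_n)$ be computed by small circuits, and let $0<\varepsilon<1/2$. Let $X$ be an $n\times n$ matrix of independent standard complex Gaussians. For infinitely many $n$,*
$$\mathbb E\,|f_n(X)-\operatorname{per}X|^2\ge\big(1-\exp(-n^{1/2-\varepsilon})\big)\,n!.$$
*For row-multilinear $f_n$, the factor improves to $1-e^{-cn}$, and the entries may be any independent variables of mean zero and variance one.*

*Proof.* Combine Theorem 10.1 with Lemma 2.3. □

The constant zero has mean square error exactly $n!$. Finally, we return to probabilistic models. We encode $n$ random variables with values in $\{1,\dots,n\}$ by their $n^2$ indicators.

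**Corollary 10.3.** *Assume that PH does not collapse. Let $\nu_n$ be distributions of $n$ such variables that have small PGCs, and suppose that no outcome has probability above $e^{cn}/n!$. Then, for infinitely many $n$, the variables are pairwise distinct with probability less than $e^{-cn/2}$.*

*Proof.* If this probability is $p$, the generating polynomial has squared correlation
$$\frac{p^2}{n!\sum_S\nu_n(S)^2}\ge p^2e^{-cn}.$$
Apply Theorem 10.1. □

Three questions remain open. We do not know whether the bound $e^{-cn}$ holds for polynomials that are not row-multilinear. Our bounds concern the Euclidean norm, so they do not exclude approximation in total variation by distributions with heavy atoms. For the same reason, they do not exclude polynomials that approximate Gaussian permanents with high probability but have very large errors on rare inputs.

## A. Omitted proofs

*Proof of Lemma 7.2.* The identity for $R\operatorname{per}_n$ follows from $\operatorname{per}(yz^{\mathsf T})=\ell!\prod_iy_iz_i$. Averaging over $y,z$ keeps only the monomials that induce a perfect matching on the rank-one block. Averaging over $P,Q$ then gives $\mathbb E\,\mu(Rf)=\mu(f)$.

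The matrices $P,Q$ select an ordered list of $p$ rows and an ordered list of $p$ columns for the blocks $X_1,\dots,X_r$. Call a monomial $M$ *compatible* if exactly $p$ of its edges lie inside these blocks and the other $\ell$ lie inside the rank-one block. Write $(n)_p=n!/\ell!$. A perfect matching is compatible with probability $q_0=m!^r/(n)_p$.

For a compatible $M$, let $D$ be the defect of its part in $X_1,\dots,X_r$. Let $\alpha,\beta$ be its row and column degrees in the rank-one block. Monomials with different $(\alpha,\beta)$ are orthogonal as functions of $y,z$. At most $\ell!/\sqrt{\alpha!\beta!}$ multigraphs have given degrees $(\alpha,\beta)$. By Cauchy–Schwarz,
$$\mathbb E\|Rf\|_\theta^2\le\frac1{n!}\sum_M|f_M|^2\,\Gamma(M),\qquad\Gamma(M)=\frac1{q_0}\,\mathbb E\left[\mathbf 1_{M\text{ compatible}}\,\frac{\theta^D}{\sqrt{\alpha!\beta!}}\right].$$

Suppose that $M$ has exactly one edge in each row. Once the columns are selected, compatibility determines the set of rows of each block. So $M$ is compatible with probability at most $q_0$, and $\Gamma(M)\le1$ for $\theta=1$. It is clear that $R$ preserves row-multilinearity. This proves part 2.

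For part 1, let $M$ have defect $t$. Call a row or column *bad* if it is not on an isolated edge. There are $t$ bad rows and $t$ bad columns. If $M$ is compatible, the blocks $X_1,\dots,X_r$ contain $D$ of each.

The rank-one block then has $t-D$ edges that are not isolated, and each of them has an end of degree at least two. Since $j!\ge2^{j/2}$ for $j\ge2$, we get $\alpha!\beta!\ge2^{(t-D)/2}$.

We count the compatible selections with a given $D$.

- There are $\binom pD$ choices for the positions of the bad rows, at most $t^D$ for these rows, and at most $(n)_{p-D}$ for the other rows.
- The partners of the other rows must lie in the same blocks, and they can be placed in at most $m!^r$ ways.
- There are at most $t^D$ choices for the bad columns.

Dividing by $(n)_p^2$, we see that this event has probability at most $q_0\binom pD(t^2/\ell)^D$. Therefore
$$\Gamma(M)\le\sum_{D=0}^p\binom pD\Big(\frac{\theta t^2}{\ell}\Big)^D2^{-(t-D)/4}.$$
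Now $t^{2D}2^{-t/4}\le(2D)!\,(4/\ln2)^{2D}$ and $\binom pD(2D)!\le(2p^2)^D$. Also $2^{1/4}(4/\ln2)^2<40$. So the term with index $D$ is at most $(80\,\theta p^2/\ell)^D$. Since $\ell\ge199\,\theta p^2$, this is at most $2^{-D}$. Hence $\Gamma(M)\le2$. □
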